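# The Receptive Field Sets the Worst-Case Cost of Stable Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate, splitting and momentum-based integrators aim to get more out of each evaluation of a pre-trained score network. We determine how much can be gained in the worst case. We consider data with bounded second moment, and linear diffusions that noise each of the $d$ data coordinates separately, with any number of Gaussian auxiliary variables. Sampling stops at a fixed signal-to-noise ratio of at least one. We call a sampler *stable* if its forward KL error is at most a fixed multiple $M>1$ of the excess score-matching loss, plus a discretization term $\rho d$. Suppose that each network output reads only its neighborhood, of size at most $\Delta$, in a known undirected graph. The choice $\Delta=d$ allows every network.

With a hard budget of $N\le c\Delta$ evaluations, the best possible $\rho$ is $\Theta(1/N)$. In this range no stable sampler improves on the rate of DDPM. For larger budgets, a new splitting integrator achieves $\rho\le C\exp(-c(N/\Delta)^{1/9})$, independently of $d$. Consequently, $\Delta$ evaluations are necessary and sufficient, up to logarithmic factors, for a small additive KL error. No smoothness of the data or the network is assumed.

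## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021b) generate samples by integrating a reverse process, and their cost is measured in network function evaluations (NFE). Pandey, Rudolph and Mandt (2023) reduce this cost for Phase Space Langevin Diffusion (PSLD; Pandey & Mandt, 2023). They change variables, split the dynamics into parts, and share one score evaluation between the parts. Their gains at 50 to 100 evaluations raise the question of how far such designs can go.

Recent theory answers this question when the total sampling error must be small and the network is unrestricted. About $\sqrt d+d/M$ evaluations are then necessary and sufficient, where $M$ is the factor by which the sampler amplifies squared score error (F. Chen et al., 2026b; Wang & Zhang, 2026). Two issues remain. These results do not identify the best error for budgets far below that threshold, where fast integrators are used. They also leave open whether the budget must grow when the same convolutional network is run on a larger canvas.

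**Problem Statement: The Best Error for a Given Budget.** We seek the smallest $\rho$ for which a sampler with at most $N$ evaluations can guarantee

$$\mathrm{KL}(\text{target}\,\|\,\text{output})\le M\cdot(\text{excess training loss})+\rho\, d .$$

The guarantee must hold for all data with $\mathbb E\|x\|^2\le d$ and all networks with a given receptive field of size $\Delta$. The forward process is a coordinatewise linear diffusion, such as PSLD, and the target is its early-stopped law. Our contributions are as follows.

- **A first-order barrier.** If $N\le c\Delta/M$, every sampler has $\rho\ge c/(MN)$ in the worst case. This covers arbitrary changes of variables, splittings, noise injection, adaptive steps and rejection steps. For fixed $M>1$ and a fixed stopping level, DDPM matches the bound up to a constant.

- **A splitting integrator with a dimension-free budget.** For every $\eta\in(0,1]$, we attain $M=1+\eta$ and error $\rho$ with $O(\eta^{-2}\Delta\log^9(\bar\gamma/(\eta\rho)))$ evaluations, where $\bar\gamma$ is the final signal-to-noise ratio. Locality is required of the network only, so it can be checked from the architecture.

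- **A transition at the receptive field.** For fixed $M>1$ and $\bar\gamma$, the optimal error changes from $\Theta(1/N)$ to stretched-exponential decay at $N\approx\Delta$, up to logarithmic factors. The rates are the same with and without Gaussian momentum variables.

Table 1 compares these results with earlier work.

| Result | Network | Statement |
|---|---|---|
| Benton et al. (2024) | any | additive KL error $\tilde O(d/N)$ |
| F. Chen et al. (2026a) | any | $\tilde O(d)$ NFE give small additive error with $M=O(1)$ |
| Xun & Price (2026) | any | $\tilde\Omega(\sqrt d)$ NFE are needed for nontrivial total variation error |
| F. Chen et al. (2026b); Wang & Zhang (2026) | any | $\tilde\Theta(\sqrt d+d/M)$ NFE for small additive error |
| **Theorem 1** | receptive field $\Delta\le d$ | additive KL error $\Omega(d/(MN))$ for **every** $N\le c\Delta/M$ |
| **Theorem 2** | receptive field $\Delta\le d$ | $\tilde O(\Delta)$ NFE give small additive error for any fixed $M>1$ |

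*Table 1: Worst-case guarantees. Earlier rows concern non-augmented diffusions and measure score error on a grid or level by level. Tildes hide logarithms.*

## 2 Background

**Coordinatewise Diffusions.** Let $x\in\mathbb R^d$ be the data, with $\mathbb E\|x\|^2\le d$. We refer to its coordinates as *sites*. Each site carries $k\ge1$ variables, and the forward process is

$$dz_t=F_tz_t\,dt+G_t\,dw_t,\qquad F_t=f_t\otimes I_d,\quad G_t=g_t\otimes I_d,\tag{1}$$

with continuous $f_t,g_t\in\mathbb R^{k\times k}$. The state $z_0$ consists of $x$ and centered Gaussian auxiliary variables, which are i.i.d. across sites and independent of $x$. Therefore

$$z_t\mid x\sim\mathcal N(\mu_t\otimes x,\ \Sigma_t\otimes I_d),\qquad \dot\mu_t=f_t\mu_t,\qquad \dot\Sigma_t=f_t\Sigma_t+\Sigma_tf_t^\top+g_tg_t^\top .$$

The target $p$ is the law of $z_{t_0}$ at a cutoff $t_0>0$. We assume $\Sigma_t\succ0$ for $t\ge t_0$, and write $b_t=\Sigma_t^{-1}\mu_t$. The signal-to-noise ratio is $\gamma_t=\mu_t^\top b_t$. Throughout, we assume that

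$$g_t^\top b_t\ne0\ \text{ for almost every }t,\qquad \gamma_t\to0\ \text{ as }t\to\infty,\qquad \bar\gamma:=\gamma_{t_0}\ge1 .$$

The variance-preserving and variance-exploding diffusions satisfy these conditions for a small cutoff. So does PSLD with positive friction parameters.

**Training Loss.** Let $s$ be the score of $z_t$. A network is any measurable function $\hat s(z,t)$ with finite excess loss

$$\mathcal L=\frac12\int_{t_0}^\infty\mathbb E\big\|G_t^\top\big(\hat s(z_t,t)-s(z_t,t)\big)\big\|^2dt .$$

This is the likelihood weighting. Up to initialization error, $\mathcal L$ bounds the KL error of the continuous-time reverse SDE (Song et al., 2021a).

**Local Networks.** Let $\mathcal G$ be an undirected graph on the sites, and let $\mathcal G(i)$ consist of $i$ and its neighbors. A network is *$\mathcal G$-local* if its output at site $i$ depends only on $t$ and the variables at sites in $\mathcal G(i)$. Its *receptive field* is at most $\Delta$ if $|\mathcal G(i)|\le\Delta$ for all $i$.

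Fixed-depth convolutional and sliding-window networks without global layers have $\Delta$ independent of $d$. The complete graph allows all networks.

**Samplers.** A sampler with *budget* $N$ is a randomized algorithm that evaluates $\hat s$ at no more than $N$ adaptively chosen pairs $(z,t)$ on every run. It knows Eqn. 1 and $\mathcal G$, and other computation is free. We write $\hat p$ for its output law.

**Definition 1.** A sampler is *$(M,\rho)$-accurate for $\mathcal G$* if

$$\mathrm{KL}(p\|\hat p)\le M\mathcal L+\rho d$$

for every data distribution with $\mathbb E\|x\|^2\le d$ and every $\mathcal G$-local network. A family of samplers is *stable* if it satisfies this with a fixed $M$.

## 3 Limits and Design of Stable Samplers

We first remove the auxiliary variables by a change of coordinates. We then treat small and large budgets in turn, and finally combine the two. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

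### 3.1 Conjugation to a Scalar Model

The statistic $u=(b_t^\top\otimes I_d)z_t/\gamma_t$ carries all the information about $x$ in $z_t$. This leads to the *scalar model*

$$u_\gamma=x+\gamma^{-1/2}\zeta,\qquad \zeta\sim\mathcal N(0,I_d),\qquad D(u,\gamma)=\mathbb E[x\mid u_\gamma=u].$$

Here the sampler queries a denoiser $\hat D(u,\gamma)$ for $0<\gamma\le\bar\gamma$, the target is the law of $u_{\bar\gamma}$, and the loss is

$$\mathcal E=\frac12\int_0^{\bar\gamma}\mathbb E\|\hat D(u_\gamma,\gamma)-D(u_\gamma,\gamma)\|^2d\gamma .$$

Equivalences of this kind are known (Kingma et al., 2021; T. Chen et al., 2025). We need a version that tracks loss and locality.

**Proposition 1.** *(a) Every $\mathcal G$-local denoiser defines a $\mathcal G$-local score network with $\mathcal L=\mathcal E$, which is evaluated by one denoiser call. Projecting a sampler's output to $u$ does not increase its KL error. (b) An $(M,\rho)$-accurate sampler for the scalar model yields one for Eqn. 1 with the same graph and budget.* (Proof in Appendix B.1.)

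Our baseline is DDPM on a randomly shifted grid. Its analysis is standard (cf. Benton et al., 2024).

**Proposition 2.** *Let $\eta\in(0,1]$ and $N\ge\eta^{-1}\log(1+\bar\gamma)$. There is a DDPM sampler with budget $N$ that is $(1+\eta,\ 4\log^2(1+\bar\gamma)/N)$-accurate for every graph.* (Proof in Appendix B.2.)

### 3.2 A First-Order Barrier for Small Budgets

One might expect a higher-order method to improve the $1/N$ rate in Proposition 2. The following result rules this out for stable samplers until $N$ reaches the size of the receptive field.

**Theorem 1.** *There are absolute constants $n_0,C_1$ with the following property. Let $N\ge1$ and $n\ge n_0$, and suppose that $\mathcal G$ contains $m\ge1$ disjoint cliques of size $n$. For every diffusion as in Section 2 and every sampler with budget $N$, there are a data distribution on $\{\pm1\}^d$ and a $\mathcal G$-local network such that*

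$$\mathcal L\le C_1\frac{mN}{n}\qquad\text{and}\qquad \mathrm{KL}(p\|\hat p)\ge\frac m5 .$$

The proof is in Appendix C. In each clique we hide a family of random codebooks, following Wang & Zhang (2026) and F. Chen et al. (2026b). We then prove a direct product bound: even an adaptive sampler finds the codebooks in many cliques only with exponentially small probability. The KL errors of the cliques therefore add up.

Taking $n$ proportional to $MN$ and $m=\lfloor d/n\rfloor$ gives $\rho\ge c/(MN)$. This applies to the complete graph whenever $N\le cd/M$. The theorem also applies to images with $(2r+1)\times(2r+1)$ windows, since each $(r+1)\times(r+1)$ patch is a clique.

**Discussion.** Theorem 1 can also be read without reference to $M$. Suppose that the network is unrestricted and its loss is promised to be at most $\varepsilon d$. If $n=\lceil\sqrt{C_1N/\varepsilon}\,\rceil$ lies in $[n_0,d]$, then every sampler has KL error at least $cd\sqrt{\varepsilon/N}$ on some instance. For $\varepsilon\ll1/N$, this is much larger than the loss itself.

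### 3.3 Sitewise Splitting for Large Budgets

Once the budget exceeds the receptive field, much faster convergence is possible.

**Theorem 2.** *Let $\eta\in(0,1]$ and $\rho\in(0,1/2]$. For every diffusion as in Section 2 and every graph $\mathcal G$ with $\max_i|\mathcal G(i)|\le\Delta$, there is a sampler with budget*

$$N\le C\,\eta^{-2}\,\Delta\,\log^9\!\frac{\bar\gamma}{\eta\rho}$$

*such that, for all data with $\mathbb E\|x\|^2\le d$ and every $\mathcal G$-local network,*

$$\mathrm{KL}(p\|\hat p)\le(1+\eta)\mathcal L+\rho d .$$

The proof is in Appendix D. The sampler only queries signal-to-noise ratios in $[\rho,\bar\gamma]$, so a finite time horizon suffices. It has four ingredients.

**Splitting into Jumps.** We split the reverse heat equation into one term per site. Each term is realized by small jumps of that site at Poisson times. The jump rates come from a signed finite-difference stencil that is exponentially accurate on Gaussian mixtures. Each site then moves only a polylogarithmic number of times on average, and is constant in between.

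**Sharing Evaluations.** In a window of length about $1/\Delta$, the sites with proposed jumps form small clusters in $\mathcal G$. Different clusters do not interact, so one network input can serve all of them. This extends the score reuse of Pandey, Rudolph and Mandt (2023) from two splitting components to a number proportional to $d/\Delta$.

**Sharing Noise Levels.** Different clusters need the network at different times, but each evaluation has a single time input. We therefore interpolate in time. Each output involves at most $\Delta$ sites, so the interpolation is accurate on windows whose length does not depend on $d$.

**Enforcing the Budget.** On a large canvas, some clusters are too large to finish within the budget. We guess their accept/reject decisions with fair coins. We also increase the probability of each schedule by the inverse probability of guessing correctly. This costs only the logarithm of a normalizing constant in KL.

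> **Algorithm 1: Sitewise splitting with shared evaluations** (parameters in Appendix D)
>
> Draw $u\sim\mathcal N(0,\rho^{-1}I_d)$. For each window, from high noise to low noise:
> 1. Draw $2K^2$ interpolation levels (Lemma 3).
> 2. Draw a schedule of proposed jumps (Lemma 4), and group its sites into clusters.
> 3. Resolve all light clusters together in $K$ rounds. Each round evaluates the network at one shared input and the $2K^2$ levels.
> 4. Resolve the proposals in heavy clusters by fair coins.
>
> Return $u$.

**Discussion.** With $\rho=\delta/d$ and fixed $\eta$, the additive error is $\delta$ and the budget is $O(\Delta\log^9(d\bar\gamma/\delta))$. The true score may have long-range dependence. Whatever a local network fails to capture is already counted in $\mathcal L$.

We do not bound the arithmetic needed to draw the reweighted schedule, which is independent of the network. For $\rho=\delta/d$, using plain Poisson clocks instead changes the output law by at most $\delta$ in total variation (Appendix D.5).

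### 3.4 Combining the Two Regimes

Let $\rho^*(N,\Delta,d)$ be the infimum of all $\rho\ge0$ such that every graph on $d$ sites with receptive field at most $\Delta$ admits an $(M,\rho)$-accurate sampler with budget $N$.

**Corollary 1.** *Fix $M>1$ and a diffusion as in Section 2. There are $c,C>0$, depending only on $M$ and $\bar\gamma$, such that for all $1\le\Delta\le d$,*

$$\frac cN\le\rho^*(N,\Delta,d)\le\frac CN\quad\text{for }1\le N\le c\Delta,$$

$$\rho^*(N,\Delta,d)\le C\exp\big(-c(N/\Delta)^{1/9}\big)\quad\text{for all }N\ge1 .$$

*For $0<\delta<1/10$, the least budget that guarantees $\mathrm{KL}(p\|\hat p)\le M\mathcal L+\delta$ for all such graphs lies between $c\Delta$ and $C\Delta\log^9(d/\delta)$.* (Proof in Appendix E.)

## 4 Discussion

**Contributions.** For coordinatewise linear diffusions, we have located the budget at which a stable sampler can first improve on the worst-case rate of DDPM. Up to logarithms, it is the receptive field of the network. Below this budget, conjugation, splitting and momentum cannot improve the rate in $N$. Above it, sitewise splitting converges faster than every power of $N$, uniformly in the dimension.

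**Limitations and Future Directions.** Our results concern worst-case forward KL, and we report no experiments. The barrier is compatible with gains in constants and with gains on particular datasets. Its hard networks are black boxes of unrestricted size. Theorem 2 has large logarithmic factors, and networks with global attention or global normalization have $\Delta=d$.

We have not determined the optimal dependence on $M$. In particular, our barrier does not apply when the score is known to be exact, and we leave open whether the dimension-free rate $1/N$ can be improved in that case.

## A Related Work

The closest lower bounds are those of Wang & Zhang (2026) and F. Chen et al. (2026b), which build on Xun & Price (2026). Our single-clique instance adapts their construction: codebooks of doubling sizes, hidden by a threshold on the likelihood ratio. They use it to exclude a small total error. The direct product argument and the resulting tight $d/N$ rate are the new parts of Theorem 1.

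F. Chen et al. (2026a) obtain high-accuracy sampling from $L^2$-accurate scores. Their bounds can be expressed through intrinsic dimension or the Frobenius norm of the score Jacobian. Both typically grow with $d$, even for independent coordinates. Gottwald et al. (2025) use locality to reduce the statistical cost of score estimation, and Guth et al. (2022) obtain resolution-independent step counts for Gaussian models in wavelet coordinates. S. Chen et al. (2023) analyze a discretization of the momentum diffusion of Dockhorn et al. (2022) and find no improvement in dimension dependence.

Our sampler uses several known tools. Jump rates given by density ratios are standard in discrete diffusion (Campbell et al., 2022). Holderrieth et al. (2025) train jump models that follow Gaussian probability paths. The Poisson acceptance test comes from exact simulation (Beskos & Roberts, 2005; F. Chen et al., 2026a). Decomposition into short-time clusters goes back to Harris (1972), and Feng et al. (2021) simulate single-site dynamics in parallel. Wang & Zhang (2026) interpolate scores from random noise levels, on windows that shrink with $d$. The iterated projection in Lemma 3 follows the idea of Krieg (2019).

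## B Conjugation and the Baseline

### B.1 Proof of Proposition 1

We omit the index $t$ and the factors $\otimes I_d$. The equations for $\mu$ and $\Sigma$ give

$$\dot\gamma=2b^\top f\mu-b^\top\dot\Sigma b=-\|g^\top b\|^2 .$$

Thus $t\mapsto\gamma_t$ is a decreasing bijection from $[t_0,\infty)$ to $(0,\bar\gamma]$.

Given $x$, the statistic $u=b^\top z/\gamma$ has law $\mathcal N(x,\gamma^{-1}I_d)$. The residual $z-\mu u$ is centered Gaussian with covariance $R=\Sigma-\mu\mu^\top/\gamma$, and is uncorrelated with $u$. Hence it is independent of $(x,u)$. Tweedie's formula gives

$$s(z,t)=-\Sigma^{-1}z+b\,D(u,\gamma).$$

(a) Set $\hat s=-\Sigma^{-1}z+b\,\hat D(u,\gamma)$. This network is local, and $\|g^\top(\hat s-s)\|^2=|\dot\gamma|\,\|\hat D-D\|^2$. Hence $\mathcal L=\mathcal E$. The claim about projection is the data processing inequality.

(b) Draw $\omega\sim\mathcal N(0,I_{kd})$ once, and define

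$$\hat D^\omega(u,\gamma_t)=\frac{b^\top gg^\top\big(\hat s(z,t)+\Sigma^{-1}z\big)}{\|g^\top b\|^2},\qquad z=\mu u+R^{1/2}\omega .$$

Set it to zero on the null set of levels where $g^\top b=0$. This denoiser is local and costs one evaluation. By Cauchy–Schwarz, $|\dot\gamma|\,\|\hat D^\omega-D\|^2\le\|g^\top(\hat s-s)\|^2$, so its loss averaged over $\omega$ is at most $\mathcal L$.

Run the scalar sampler on $\hat D^\omega$, and return $\mu_{t_0}u$ plus a fresh residual. Adding the residual preserves KL. Averaging over $\omega$ and using convexity of KL proves the claim. ∎

By Proposition 1, it suffices to prove the remaining results in the scalar model.

### B.2 Proof of Proposition 2

Let $Y_\gamma=\gamma x+B_\gamma$, where $B$ is a Brownian motion. In its own filtration, $Y$ has unit diffusion and drift $D_\gamma=D(Y_\gamma/\gamma,\gamma)$, which is a martingale. Comparison with the linear estimator gives $e(\gamma):=\mathbb E\|x-D_\gamma\|^2\le d/(1+\gamma)$.

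Put $L=\log(1+\bar\gamma)$ and $h=L/N\le\eta$. Draw $\vartheta$ uniformly from $(0,1)$, and let $\gamma_j=\exp((j+\vartheta)h)-1$. The sampler starts at zero and uses zero drift until $\gamma_0$. On $[\gamma_j,\min(\gamma_{j+1},\bar\gamma)]$, for $0\le j<N$, it freezes the drift at the value of $\hat D$ at level $\gamma_j$. It returns the endpoint divided by $\bar\gamma$.

Given $\vartheta$, Girsanov's theorem and orthogonality of martingale increments bound twice the KL error by

$$\gamma_0d+(e^h-1)\sum_{j<N}(1+\gamma_j)\Big[\mathbb E\|\hat D-D\|^2\big|_{\gamma_j}+e(\gamma_j)-e(\gamma_{j+1})\Big].$$

Averaged over $\vartheta$, the terms containing $\hat D$ equal $2\mathcal E(e^h-1)/h\le2(1+\eta)\mathcal E$. Summation by parts and $\gamma_j-\gamma_{j-1}\le h(1+\gamma_j)$ give

$$\sum_{j<N}(1+\gamma_j)\big(e(\gamma_j)-e(\gamma_{j+1})\big)\le d(1+L).$$

Since $\gamma_0\le e^h-1\le2h$ and $L\ge\log2$, the remaining KL error is at most $hd(2+L)\le4dL^2/N$. ∎

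## C Proof of Theorem 1

We use the Donsker–Varadhan formula

$$\mathrm{KL}(P\|Q)=\sup_F\big\{\mathbb E_PF-\log\mathbb E_Qe^F\big\},\tag{2}$$

where the supremum is over bounded measurable $F$.

### C.1 The Instance on One Clique

Let $J=\lfloor n/12\rfloor$ and $\theta=200N/J$. Draw independent uniform words $x_{jl}\in\{\pm1\}^n$ for $1\le j\le J$ and $1\le l\le2^j$. The data law puts mass $1/2$ on the uniform distribution over the cube, and mass $a_j=2^{-j}/(2J)$ on each $x_{jl}$.

For a query $(u,\gamma)$, write $y=\gamma u$ and define

$$Z(x)=\frac{e^{\langle x,y\rangle}}{\prod_i\cosh y_i},\qquad W_{jl}=a_jZ(x_{jl}),\qquad H=\frac12+\sum_{j,l}W_{jl}.$$

For uniform $x$ we have $\mathbb EZ(x)=1$. Tilting the uniform law by $Z$ gives a product law with mean $\tanh y$ and coordinate variances $\operatorname{sech}^2y_i$. We denote its expectation by $\mathbb E_y$.

The function $H$ is the density of the noisy data relative to the noisy uniform distribution. Bayes' rule gives

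$$D=\tanh y+H^{-1}\sum_{j,l}W_{jl}\,(x_{jl}-\tanh y).$$

Call the query a *hit* if some $W_{jl}>\theta$. Define $\hat D=D$ at hits and $\hat D=\tanh y$ elsewhere.

**Hits are rare.** For a fixed query, a union bound and a geometric sum give

$$\mathbb P(\text{hit})\le\mathbb E\sum_j2^j\,\mathbf 1\Big\{2^j<\frac{Z(x)}{2J\theta}\Big\}\le\frac1{J\theta}=\frac1{200N}.\tag{3}$$

**The loss is small.** Since $H\ge1/2$,

$$\tfrac12H\|\hat D-D\|^2\le\|V\|^2,\qquad V=\sum_{j,l}W_{jl}\mathbf 1\{W_{jl}\le\theta\}(x_{jl}-\tanh y).$$

For fixed $y$, the summands of $V$ are independent. Their second moments sum to

$$\frac1{2J}\,\mathbb E_y\Big[\|x-\tanh y\|^2\sum_ja_jZ\,\mathbf 1\{a_jZ\le\theta\}\Big]\le\frac\theta J\sum_i\operatorname{sech}^2y_i .$$

The mean of $V$ is $\operatorname{Cov}_y(\nu,x)/(2J)$, where $\nu(x)$ counts the indices $j$ with $a_jZ(x)\le\theta$. This count is within one of a $1$-Lipschitz function of $\log_2Z(x)$. Therefore

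$$\operatorname{Var}_y\nu\le C\Big(1+\sum_iy_i^2\operatorname{sech}^2y_i\Big).$$

The covariance matrix of $x$ has operator norm at most $\min(1,\sum_i\operatorname{sech}^2y_i)$. Applying Cauchy–Schwarz to the mean and adding the second moments, we obtain

$$\mathbb E\|V\|^2\le\Big(\frac\theta J+\frac C{J^2}\Big)\sum_i(1+y_i^2)\operatorname{sech}^2y_i .$$

For uniform data, $y_i$ has density $e^{-\gamma/2}\cosh y_i$ relative to $\mathcal N(0,\gamma)$. Since $1+y^2\le2\cosh y$, each term of the last sum has expectation at most $2e^{-\gamma/2}$. Integrating over $\gamma$ bounds the expected loss of the clique by

$$4n\Big(\frac\theta J+\frac C{J^2}\Big)\le\frac{CN}n.\tag{4}$$

**Samples reveal the words.** Let $A$ be the set of $u\in\mathbb R^n$ such that $\langle\operatorname{sgn}u,x_{jl}\rangle\ge n/2$ for some word. If the data point is a word $x$, the variables $x_i\operatorname{sgn}(u_{\bar\gamma,i})$ are independent. Their means are at least $0.68$ because $\bar\gamma\ge1$. For $n\ge n_0$, Hoeffding's inequality gives

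$$\mathbb P(u_{\bar\gamma}\in A)\ge0.4\quad\text{for every choice of words}.\tag{5}$$

For a fixed $u$ and random words, the same inequality gives

$$\mathbb P(u\in A)\le2^{J+1}e^{-n/8}\le1/200.\tag{6}$$

### C.2 The Direct Product

Place independent copies of this instance on the $m$ cliques, and take the product of their data laws. Give every remaining site an independent uniform sign and its exact denoiser. The resulting denoiser is $\mathcal G$-local, and its expected loss is at most $CmN/n$ by Eqn. 4.

Let $F(u)$ count the cliques on which $u$ belongs to the corresponding set $A$. By Eqn. 5, $\mathbb E_pF\ge0.4m$ for every choice of words.

Fix the sampler's internal randomness. When a clique is first hit, reveal all of its words. The record of first hits and revealed words determines every reply so far, and hence the next query.

The event that a given record occurs is an intersection of separate events for the individual cliques. For a clique not yet hit, this event says that at most $N$ specified queries are not hits. By Eqn. 3, it has probability at least $1/2$. Conditional on the record, the unhit cliques therefore remain independent, and the probability of any event in one of them is at most doubled.

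Thus the next query hits each unhit clique independently, with probability at most $1/(100N)$. After the last query, the output lies in the set $A$ of each unhit clique independently, with probability at most $1/100$ by Eqn. 6. The value of $F$ at the output is at most the number of first hits plus the number of these final successes. Successive conditioning gives

$$\mathbb E_{\text{words}}\mathbb E_{\hat p}\,e^F\le\Big(1+\frac{e-1}{100N}\Big)^{mN}\Big(1+\frac{e-1}{100}\Big)^m\le e^{m/25}.$$

The random variable $\log\mathbb E_{\hat p}e^F$ is nonnegative, and its mean is at most $m/25$ by Jensen's inequality. By Markov's inequality it is at most $4m/25$ with probability at least $3/4$. Likewise, $\mathcal E\le4CmN/n$ with probability at least $3/4$. Choose words for which both bounds hold. Eqn. 2 then gives

$$\mathrm{KL}(p\|\hat p)\ge0.4m-0.16m\ge m/5 .\qquad∎$$

## D Proof of Theorem 2

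We prove the bound with $1+C\eta$ in place of $1+\eta$. Rescaling $\eta$ then gives the theorem.

**Notation.** Use the time $\tau=\log\gamma$ on $[\tau_0,\tau_1]=[\log\rho,\log\bar\gamma]$, and put $L=\tau_1-\tau_0$ and $\sigma=e^{-\tau/2}$. Let $p_\tau$ be the density of $u=x+\sigma\zeta$, so that

$$\partial_\tau p_\tau=-\frac{\sigma^2}2\sum_i\partial_i^2p_\tau.\tag{7}$$

Expectations at time $\tau$ are taken under this law. The normalized score and its estimate are

$$v=\sigma\nabla\log p_\tau=-\mathbb E[\zeta\mid u],\qquad \hat v=(\hat D-u)/\sigma .$$

The field $\hat v$ is local, and $\frac12\int_{\tau_0}^{\tau_1}\mathbb E\|\hat v-v\|^2d\tau\le\mathcal E$. We write $u^{i,w}$ for $u$ with $\sigma w$ added to coordinate $i$, and $\varphi$ for the standard normal density.

**Parameters.** For an integer $K\ge1$ chosen in Appendix D.5, set

$$S=8\sqrt K,\qquad h=\frac1{KS},\qquad a=\frac{\eta h}{4K},\qquad\beta=a^{-2}2^{-K}.$$

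Thus $a^{-2}=1024K^5/\eta^2$. Divide $[\tau_0,\tau_1]$ into $\lceil L\Delta/(c_0a^2)\rceil$ windows of equal length $\ell$, where $c_0$ is a sufficiently small absolute constant. Then

$$\ell\le\frac{c_0a^2}\Delta\le\frac\eta{32(\Delta+K)}.\tag{8}$$

### D.1 The Stencil

**Lemma 1.** *There is an even real function $\kappa$, with finite support in $[-1/S,1/S]\setminus\{0\}$, such that*

$$\sum_w|\kappa(w)|\le2a^{-2},\qquad\sum_w|\kappa(w)|\,w^2e^{2S|w|}\le1+4\eta .$$

*Moreover, the defect*

$$\psi(y)=\tfrac12\varphi''(y)-\sum_w\kappa(w)\big(\varphi(y+w)-\varphi(y)\big)$$

*satisfies $\int\psi=0$ and $|\psi(y)|\le C\beta e^{-y^2/8}$.*

*Proof.* Let $\kappa_0(\pm a)=1/(2a^2)$. Its error in Fourier space is

$$g(\omega)=\frac{\omega^2}2-\frac{1-\cos a\omega}{a^2}=\sum_{j\ge2}\frac{(-1)^ja^{2j-2}\omega^{2j}}{(2j)!}.$$

Put $q=\sin^2(h\omega/2)$. For $|\omega|\le\pi/h$ we have $h^2\omega^2=4\arcsin^2\sqrt q$. This is a power series in $q$ with no constant term, whose coefficients are nonnegative and sum to $\pi^2$. Substituting it and using $a\le h/4$ gives

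$$g=\sum_{n\ge1}c_nq^n,\qquad\sum_n|c_n|\le\sum_{j\ge2}\frac{a^{2j-2}(\pi/h)^{2j}}{(2j)!}\le\frac{5a^2}{h^4}.$$

The function $q$ is the Fourier transform of $(2\delta_0-\delta_h-\delta_{-h})/4$, which has total variation one. Hence $g_K=\sum_{n\le K}c_nq^n$, which vanishes at zero, can be written as

$$g_K(\omega)=\sum_w\kappa_1(w)(1-\cos\omega w).$$

Here $\kappa_1$ is even, is supported on $\{\pm h,\dots,\pm Kh\}$, and has $\sum_w|\kappa_1(w)|\le5a^2/h^4\le a^{-2}$.

Set $\kappa=\kappa_0+\kappa_1$. The first bound follows. The second sum in the statement is at most $e^{2Sa}+5e^2K^2a^2/h^2\le1+4\eta$.

The Fourier transform of $\psi$ is $e^{-\omega^2/2}(g_K-g)$, which vanishes at zero. For $|\omega|\le1/h$ we have $q\le1/4$, so $|g_K-g|\le a^{-2}4^{-K}$. For $|\omega|>1/h$ we have $|g_K-g|\le a^{-2}+\omega^2/2$ and $e^{-\omega^2/4}\le4^{-K}$. Fourier inversion gives $|\psi|\le Ca^{-2}4^{-K}$.

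The definition of $\psi$ also gives $|\psi(y)|\le Ca^{-2}e^{-y^2/4}$. The geometric mean of the two bounds proves the last claim. ∎

### D.2 The Jump Process

Let $\tilde v(u,\tau)$ be any measurable field with values in $[-S,S]^d$. Define the true and estimated density ratios

$$r_{i,w}=\frac{p_\tau(u^{i,w})}{p_\tau(u)}=\exp\int_0^wv_i(u^{i,y},\tau)\,dy,\qquad\tilde r_{i,w}=\exp\int_0^w\tilde v_i(u^{i,y},\tau)\,dy .$$

Write $\kappa_+$ and $\kappa_-$ for the positive and negative parts of $\kappa$. The *jump process* starts from $\pi=\mathcal N(0,\rho^{-1}I_d)$ at time $\tau_0$. For every site $i$, it makes two kinds of moves:

- for each $w$ in the support of $\kappa$, it jumps to $u^{i,w}$ at rate $\kappa_+(w)\tilde r_{i,w}+\kappa_-(w)$;
- at rate $\beta$, it jumps to $u^{i,w}$ with $w\sim\mathcal N(0,1)$.

Its total jump rate is bounded.

**Lemma 2.** *The law $\tilde p$ of the jump process at time $\tau_1$ satisfies*

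$$\mathrm{KL}(p_{\tau_1}\|\tilde p)\le\frac{\rho d}2+\frac{1+4\eta}2\int_{\tau_0}^{\tau_1}\mathbb E\|\tilde v-v\|^2d\tau+CdLa^{-2}e^{-K/2}.$$

*Proof.* Let $\Phi(A,B)=A\log(A/B)-A+B$. For all real $y$,

$$Ay-B(e^y-1)\le\Phi(A,B).\tag{9}$$

**Step 1: an exact flux for Eqn. 7.** Move mass from $u$ to $u^{i,w}$ with flux $p_\tau(u)\big(\kappa_+(w)r_{i,w}+\kappa_-(w)\big)$. Since $\kappa$ is even, the net inflow at $u$ due to site $i$ is

$$-\sum_w\kappa(w)\big(p_\tau(u^{i,w})-p_\tau(u)\big).$$

To correct the stencil's defect, condition on $x$ and on the noise at the other sites. Move $\zeta_i$ from $y$ to $y'$ with flux density

$$\Psi(y,y')=\psi_+(y)\varphi(y')+\varphi(y)\psi_-(y').$$

Because $\int\psi_+=\int\psi_-$, its net inflow is $-\psi$. By the definition of $\psi$, the two fluxes together have net inflow exactly $-\frac{\sigma^2}2\partial_i^2p_\tau$.

Under the same conditioning, the Gaussian moves of the process have flux density $\beta\varphi(y)\varphi(y'-y)$. Lemma 1 gives $\Psi\le C\beta e^{-(y^2+y'^2)/8}$. The logarithm of the ratio of these two fluxes is therefore at most $C(1+y^2+y'^2)$, and

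$$\iint\Phi\big(\Psi(y,y'),\ \beta\varphi(y)\varphi(y'-y)\big)\,dy\,dy'\le C\beta.\tag{10}$$

**Step 2: comparison of the fluxes.** Fix a bounded measurable $F$. Let $V_\tau(u)$ be the logarithm of the expectation of $e^F$ at time $\tau_1$, for the jump process started from $u$ at time $\tau$. This function is bounded and uniformly Lipschitz in $\tau$. If $\lambda_\tau$ is the jump kernel, the backward equation reads

$$\partial_\tau V_\tau(u)=-\int\big(e^{V_\tau(u')-V_\tau(u)}-1\big)\lambda_\tau(u,du')$$

for almost every $\tau$.

By Step 1, $\int V_\tau\,\partial_\tau p_\tau$ is the integral of the increments of $V_\tau$ against the exact flux. Apply Eqn. 9 to each kind of move separately. The $\kappa_-$ moves contribute at most zero, and Eqn. 10 covers the Gaussian moves. All fluxes have bounded total mass, so Fubini's theorem gives

$$\frac d{d\tau}\int V_\tau p_\tau\le\Theta(\tau):=\sum_{i,w}\kappa_+(w)\,\mathbb E\,\Phi(r_{i,w},\tilde r_{i,w})+C\beta d .$$

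By Eqn. 2, $\int V_{\tau_0}p_{\tau_0}\le\mathrm{KL}(p_{\tau_0}\|\pi)+\log\mathbb E_{\tilde p}e^F$. Convexity gives $\mathrm{KL}(p_{\tau_0}\|\pi)\le\rho\,\mathbb E\|x\|^2/2$. Integrating in $\tau$ and taking the supremum over $F$, we obtain

$$\mathrm{KL}(p_{\tau_1}\|\tilde p)\le\frac{\rho d}2+\int_{\tau_0}^{\tau_1}\Theta(\tau)\,d\tau.\tag{11}$$

**Step 3: error in the ratios.** Fix $i$ and $\tau$. Let $\mathcal A$ be the set of $u$ with $\mathbb E[e^{\zeta_i^2/4}\mid u]\le e^K$. Markov's inequality gives $\mathbb P(\mathcal A^c)\le\sqrt2e^{-K}$.

Define the convex function $\Lambda(y)=\log\mathbb E[e^{-y\zeta_i}\mid u]$, so that $\log r_{i,y}=\Lambda(y)-y^2/2$. On $\mathcal A$ we have $\Lambda(y)\le K+y^2$. Since $\Lambda(y)\ge-\Lambda(-y)$, we also have $|\Lambda(y)|\le K+y^2$. Comparing $\Lambda'$ with chords of length $\sqrt K$ gives $|\Lambda'(y)|\le7\sqrt K$ for $|y|\le\sqrt K$. In this range,

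$$|v_i(u^{i,y},\tau)|=|\Lambda'(y)-y|\le S .$$

Now let $|w|\le1/S$ and $u\in\mathcal A$. Both $r=r_{i,w}$ and $\tilde r=\tilde r_{i,w}$ are at most $e^{S|w|}$. Taylor's theorem and Cauchy–Schwarz give

$$\Phi(r,\tilde r)\le\tfrac12\max(r,\tilde r)\log^2\frac{\tilde r}r\le\tfrac12e^{S|w|}\,w\int_0^w(\tilde v_i-v_i)^2(u^{i,y},\tau)\,dy .$$

For $y$ between $0$ and $w$, we also have $p_\tau(u)\le e^{S|w|}p_\tau(u^{i,y})$. Integrating over $\mathcal A$ and translating $u$ therefore gives at most $\frac12w^2e^{2S|w|}\,\mathbb E(\tilde v_i-v_i)^2$.

On $\mathcal A^c$, use $\Phi(r,\tilde r)\le r^2/\tilde r+\tilde r\le e(r^2+1)$. Jensen's inequality gives $\mathbb Er^4\le e^{6w^2}$, so this set contributes at most $Ce^{-K/2}$ by Cauchy–Schwarz. Substituting both bounds into Eqn. 11 and applying Lemma 1 completes the proof. ∎

### D.3 Sharing Noise Levels

**Lemma 3.** *For each window $I$, one can draw $2K^2$ random levels in $I$ and define a $\mathcal G$-local field $\tilde v$, with values in $[-S,S]^d$, as follows. The values of $\hat v(u,\cdot)$ at those levels determine $\tilde v(u,\tau)$ for every $\tau\in I$. For every site $i$, averaging also over the levels,*

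$$\int_I\mathbb E(\tilde v_i-v_i)^2d\tau\le(1+C\eta)\int_I\mathbb E(\hat v_i-v_i)^2d\tau+C\ell\,\eta^{-1}Ke^{-K/2}.$$

*Proof.* **Step 1: a random projection.** Let $\|\cdot\|_I$ be the norm of $L^2(I)$. Let $\Pi$ be the orthogonal projection onto polynomials of degree less than $K$, with kernel $\Pi(\tau,\tau')$. Draw $2K$ independent points $\tau'_j$ from the density $\varrho(\tau)=\Pi(\tau,\tau)/K$, and set

$$\hat\Pi g=\frac1{2K}\sum_j\Pi(\cdot,\tau'_j)\frac{g(\tau'_j)}{\varrho(\tau'_j)} .$$

Then $\mathbb E\hat\Pi g=\Pi g$. Since $\|\Pi(\cdot,\tau)\|_I^2=K\varrho(\tau)$, we also have $\mathbb E\|\hat\Pi g-\Pi g\|_I^2\le\frac12\|g\|_I^2$.

Using $K$ independent copies of $\hat\Pi$, define $g_0=0$ and $g_{j+1}=g_j+\hat\Pi_j(g-g_j)$, and put $\mathcal Ig=g_K$. Every $g_j$ with $j\ge1$ has mean $\Pi g$, and

$$\mathbb E\|g_{j+1}-\Pi g\|_I^2\le\tfrac12\|g-\Pi g\|_I^2+\tfrac12\mathbb E\|g_j-\Pi g\|_I^2 .$$

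Iterating and using orthogonality, we find that every polynomial $P$ of degree less than $K$ satisfies

$$\mathbb E\|\mathcal Ig-P\|_I^2\le\|g-P\|_I^2+2^{-K}\|g\|_I^2.\tag{12}$$

Let $\chi$ denote clipping to $[-S,S]$. Define $\tilde v_i(u,\cdot)=\chi\,\mathcal I\,\chi\,\hat v_i(u,\cdot)$, using the same levels for all $i$ and $u$. This field is local.

**Step 2: the local score is analytic in time.** Let $B=\mathcal G(i)$ and $Q=\Delta+K$. Let $\bar p_\tau$ be the density of $u_B$, and put

$$\bar v=\mathbb E[v_i\mid u_B]=-\mathbb E[\zeta_i\mid u_B].$$

Every square-integrable function $g$ of $u_B$ satisfies $\mathbb E(g-v_i)^2=\mathbb E(g-\bar v)^2+\mathbb E(\bar v-v_i)^2$. It therefore suffices to prove the lemma with $\bar v$ in place of $v_i$.

Let $\tau_*$ be the left endpoint of $I$. Let $\mathbb E_*$ be the posterior expectation given $u_B$ at that level, and let $\zeta$ denote the noise at that level. With $\xi=e^{\tau-\tau_*}-1$, Bayes' rule gives

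$$\frac{\bar p_\tau}{\bar p_{\tau_*}}=(1+\xi)^{|B|/2}\,\mathbb E_*e^{-\xi\|\zeta_B\|^2/2},\qquad\bar v(u_B,\tau)=-\sqrt{1+\xi}\ \frac{\mathbb E_*\big[\zeta_ie^{-\xi\|\zeta_B\|^2/2}\big]}{\mathbb E_*e^{-\xi\|\zeta_B\|^2/2}}.\tag{13}$$

Let $\mathcal H$ be the set on which $\mathbb E_*e^{\|\zeta_B\|^2/4}\le e^Q$ and $\mathbb E_*e^{\zeta_i^2/4}\le e^K$. Markov's inequality gives $\bar p_{\tau_*}(\mathcal H^c)\le3e^{-K}$. On $\mathcal H$, Jensen's inequality gives $\mathbb E_*\|\zeta_B\|^2\le4Q$ and $\mathbb E_*\zeta_i^2\le4K$.

For $\tau\in I$ we have $0\le\xi\le2\ell$. Eqns. 8 and 13 and Jensen's inequality then imply

$$\bar p_\tau\le e^\eta\bar p_{\tau_*}\ \text{ everywhere},\qquad\bar p_\tau\ge e^{-\eta}\bar p_{\tau_*}\ \text{ on }\mathcal H.\tag{14}$$

Now fix $u_B\in\mathcal H$, and let $\tau$ be complex with $|\tau-\tau_*|\le1/(8Q)$. Then $|\xi|\le1/(4Q)$. The denominator of $\bar v$ in Eqn. 13 differs from one by at most

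$$\mathbb E_*e^{|\xi|\|\zeta_B\|^2/2}-1\le e^{2|\xi|Q}-1<0.65 .$$

By Cauchy–Schwarz, the numerator has modulus at most $2\sqrt{eK}$. Thus $\bar v$ is holomorphic on this disc and bounded by $C\sqrt K$. Since $\ell\le1/(32Q)$, its Taylor polynomial $P$ of degree $K-1$ satisfies $|\bar v-P|\le C\sqrt K\,4^{-K}$ on $I$.

**Step 3: combining the errors.** Fix $u_B\in\mathcal H$. Clipping is a contraction, so Eqn. 12 and the triangle inequality give

$$\big(\mathbb E_{\text{levels}}\|\tilde v_i-\bar v\|_I^2\big)^{1/2}\le\|\hat v_i-\bar v\|_I+2\|\bar v-\chi\bar v\|_I+2\|\bar v-P\|_I+2^{-K/2}S\sqrt\ell .$$

Square this using $(y+y')^2\le(1+\eta)y^2+2\eta^{-1}y'^2$, and integrate against $\bar p_{\tau_*}$ on $\mathcal H$. By Eqn. 14, replacing $\bar p_{\tau_*}$ with $\bar p_\tau$ inside the time integrals on both sides costs a factor of at most $e^{2\eta}$. The clipping term is controlled by Jensen's inequality:

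$$\mathbb E(\bar v-\chi\bar v)^2\le\mathbb E(|\zeta_i|-S)_+^2\le Ce^{-K}.$$

Finally, $\bar p_\tau(\mathcal H^c)\le Ce^{-K}$, $|\tilde v_i|\le S$ and $\mathbb E\bar v^4\le3$. By Cauchy–Schwarz, $\mathcal H^c$ contributes at most $C\ell Ke^{-K/2}$. ∎

### D.4 Sharing Evaluations and Enforcing the Budget

**Lemma 4.** *Fix a window and its interpolation levels, and let $\mathsf P$ be the transition kernel of the jump process across that window. Some kernel $\hat{\mathsf P}$ can be sampled with at most $2K^3$ evaluations and satisfies, for every starting point,*

$$\hat{\mathsf P}\ge\mathcal Z^{-1}\mathsf P,\qquad0\le\log\mathcal Z\le Cd\ell\,a^{-2}2^{-K}.$$

*Proof.* **Step 1: the schedule.** Give every site independent Poisson clocks. The $\kappa_-$ moves and the Gaussian moves are proposed at their own rates and always accepted.

A $\kappa_+$ move with offset $w$ is proposed at rate $\kappa_+(w)e^{S|w|}$. It carries a $\mathrm{Poisson}(2S|w|)$ number of *probes* $(y,U)$, where $y$ is uniform between $0$ and $w$, and $U$ is uniform on $[0,1]$. The move is accepted if every probe satisfies

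$$U\le\frac{S+\operatorname{sgn}(w)\,\tilde v_i(u^{i,y},\tau)}{2S}.$$

By Poisson thinning, the acceptance probability is $e^{-S|w|}\tilde r_{i,w}$. This construction therefore realizes the jump process. The *schedule* consists of all proposals and probes in the window. Its law does not depend on the state or the network.

Let $n_i$ be the number of proposals plus the number of probes at site $i$. Call $i$ *active* if $n_i\ge1$. A *cluster* is a connected component of the subgraph induced by the active sites. For a set $\mathcal C$ of sites, put $n(\mathcal C)=\sum_{i\in\mathcal C}n_i$. A cluster is *light* if $n(\mathcal C)\le K$, and *heavy* otherwise.

**Step 2: light clusters.** A probe at site $i$ reads only $\mathcal G(i)$. Each site in this set is either inactive, and hence constant during the window, or in the same cluster as $i$. Each cluster can therefore process its own proposals in time order, regardless of the others.

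In one round, each unfinished light cluster advances to its next probe. It writes its current coordinates, including the probe's displacement, into a shared input. Inactive sites keep their values. By Lemma 3, $2K^2$ evaluations at this input answer one probe for every such cluster. After $K$ rounds, all light clusters have been simulated exactly.

**Step 3: heavy clusters.** Let $X$ be the number of proposals in heavy clusters. Decide each of them by a fair coin. Given the schedule and the starting point, all these decisions agree with the jump process with probability $2^{-X}$.

Draw the schedule from the law with density $2^X/\mathcal Z$ relative to the Poisson law, where $\mathcal Z=\mathbb E2^X\ge1$. The runs with correct guesses then contribute exactly $\mathcal Z^{-1}\mathsf P$ to the resulting kernel $\hat{\mathsf P}$. This proves the domination.

**Step 4: the normalizing constant.** Proposals arrive at a site at rate at most $Ca^{-2}$, and each has a Poisson number of probes with mean at most $2$. Hence, for small enough $c_0$,

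$$\alpha:=\mathbb E\big[4^{n_i}\mathbf 1\{n_i\ge1\}\big]\le C\ell a^{-2}\le\frac1{2e\Delta}.$$

For a nonempty connected set $\mathcal C$, define

$$Y_{\mathcal C}=2^{n(\mathcal C)}\,\mathbf 1\{\text{every site of }\mathcal C\text{ is active and }n(\mathcal C)>K\}.$$

Independence across sites gives $\mathbb EY_{\mathcal C}\le2^{-K}\alpha^{|\mathcal C|}$.

The variable $2^X$ is at most the product of $Y_{\mathcal C}$ over the heavy clusters. It is therefore at most the sum of such products over all families of disjoint connected sets, including the empty family. Disjoint sets are independent, so

$$\mathcal Z\le\prod_{\mathcal C}(1+\mathbb EY_{\mathcal C}).$$

In a graph of maximum degree at most $\Delta$, at most $(e\Delta)^{j-1}$ connected sets of size $j$ contain a given vertex (see Borgs et al., 2013). Consequently,

$$\log\mathcal Z\le2^{-K}d\sum_{j\ge1}(e\Delta)^{j-1}\alpha^j\le2^{1-K}d\alpha .\qquad∎$$

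### D.5 Completing the Proof

Condition on all interpolation levels, and compose the kernels of Lemma 4. The output law dominates $\tilde p$ divided by the product of the normalizing constants. Thus

$$\mathrm{KL}(p\|\hat p)\le\mathrm{KL}(p\|\tilde p)+CdLa^{-2}2^{-K}.$$

Apply Lemma 2. Then average over the levels, using convexity of KL and Lemma 3 summed over sites and windows. This gives

$$\mathrm{KL}(p\|\hat p)\le(1+C\eta)\mathcal E+\frac{\rho d}2+CdL\eta^{-2}K^5e^{-K/2}.$$

Choose $K=\lceil C_0\log(\bar\gamma/(\eta\rho))\rceil$ with a large absolute constant $C_0$. Then $L\le K$, and the last term is at most $\rho d/2$. The number of evaluations on every run is at most

$$2K^3\Big\lceil\frac{L\Delta}{c_0a^2}\Big\rceil\le C\eta^{-2}\Delta K^9 .$$

Proposition 1(b) transfers the result to Eqn. 1. ∎

The logarithms of the normalizing constants sum to at most $\rho d$. The joint law of the reweighted schedules therefore dominates $e^{-\rho d}$ times the Poisson law. The two laws differ by at most $\rho d$ in total variation, which proves the remark at the end of Section 3.3.

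## E Proof of Corollary 1

Let $n=\max(n_0,\lceil10C_1MN\rceil)$. If $N\le c\Delta/M$ for a small absolute constant $c$, then $n\le\Delta$. Take a graph consisting of $m=\lfloor d/n\rfloor\ge d/(2n)$ disjoint cliques of size $n$ and isolated remaining sites. By Theorem 1, every sampler with budget $N$ has an instance with

$$\mathrm{KL}(p\|\hat p)-M\mathcal L\ge\frac m{10}\ge\max\Big(\frac1{10},\ \frac d{20n}\Big).$$

This gives $\rho^*\ge c/(MN)$, and it excludes additive error $\delta<1/10$ at such budgets. At least one evaluation is always necessary for that guarantee. Indeed, the point masses at $\pm(1,\dots,1)$ have exact local denoisers, and their targets are at total variation distance above $0.68$. By Pinsker's inequality, no single output law is within KL divergence $1/10$ of both.

For the upper bounds, put $\eta=\min(M-1,1)$. Proposition 2 gives $\rho^*\le C/N$ once $N$ exceeds a constant. Solving the budget in Theorem 2 for $\rho$ gives the stretched-exponential bound once $N/\Delta$ exceeds a constant. In the remaining cases, returning $\mathcal N(0,\bar\gamma^{-1}I_d)$ in the scalar model gives $\rho^*\le\bar\gamma/2$, which suffices after enlarging $C$. Finally, Theorem 2 with $\rho=\delta/d$ gives the stated upper bound on the budget. ∎
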